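\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\hat}{\widehat}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Vd}{\mathcal{V}_\delta}
\newcommand{\hVd}{\hat{\mathcal{V}}_\delta}
\newcommand{\Regret}{\mathcal{R}_\delta}
\newcommand{\hpi}{\hat\pi_{\mathrm{LN}}}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\DeclareMathOperator{\osc}{osc}
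\DeclareMathOperator{\Bern}{Bern}

\title{A Short Proof of the Regret Bound for\\ Robust Policy Learning under Concept Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Ren, Zhan and Zhou proposed an algorithm for learning a policy that is robust to changes in the conditional law of the reward. Their main theorem bounds its regret by $C_0n^{-1/2}(65+8\kappa(\Pi)+\sqrt{\log(1/\beta)})$ with probability $1-\beta$ for large $n$, where $\kappa(\Pi)$ is the Hamming entropy integral of the policy class. We give a short, self-contained proof. The nuisance estimates enter only through a second moment and a bias, neither of which involves the policy class. The policy class enters only through one inequality for an expected supremum, which we prove by a one-line recursion. The argument replaces $65+8\kappa(\Pi)$ by $1+5\kappa(\Pi)$, and the sample size it requires does not depend on $\Pi$. We also give short proofs of the accompanying asymptotic normality and minimax lower bound.
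\end{abstract}

\begin{table}[ht]
\centering
\small
\begin{tabular}{l|c|c}
\toprule
 & \citet{wang2025} & This work\\
\midrule
Nuisance terms bounded uniformly over $\Pi$ & 4 & 1\\
Symmetrization arguments & 4 & 1\\
Uses of the bounded difference inequality & 4 & 1\\
Hoeffding bounds for empirical nuisance norms & 3 & 0\\
Chaining is applied to & tail probabilities & expected maxima\\
\midrule
Complexity term in the bound & $65+8\kappa(\Pi)$ & $1+5\kappa(\Pi)$\\
Required sample size depends on $\Pi$ & yes & no\\
\bottomrule
\end{tabular}
\caption{The two proofs of the regret upper bound.}
\label{tab:summary}
\end{table}

\section{Introduction}
A policy learned from historical data is often deployed after the relation between covariates and rewards has changed. One way to guard against this \emph{concept drift} is to maximize the worst-case reward over a Kullback--Leibler (KL) ball around each conditional reward law. \citet{wang2025} do so with a cross-fitted, doubly robust estimate of the worst-case value. Their main result, Theorem~4.3 of that paper, shows that the learned policy has regret of order $\kappa(\Pi)/\sqrt n$, even though three nuisance functions are estimated at slower rates.

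The proof of that theorem is long. It splits the nuisance error into four processes indexed by $\Pi$. Three of them each require a conditional concentration inequality, a conditional symmetrization, and a further concentration inequality for an empirical norm. Underneath is a chaining argument with composed projections and a doubly indexed family of tail thresholds. This leads to the question we address: \emph{how much of this is needed to obtain the theorem with its explicit constants?}

\subsection{Our Contributions}
\textbf{Regret Upper Bound.} We prove the theorem for the same algorithm, with smaller constants (Theorem~\ref{thm:regret}). Two observations shorten the proof; Table~\ref{tab:summary} lists the steps they remove.

First, the nuisance error needs no concentration inequality. We keep it in one piece and center it at its population mean, without conditioning on the covariates. Its expected supremum is then of smaller order than the target bound, so Markov's inequality suffices. Its mean is controlled one action at a time.

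Second, regret involves only a one-sided supremum of differences between policies. The expectation of this supremum can be bounded by comparing the maxima over two consecutive covers. The resulting recursion starts at zero and reaches the exact supremum in finitely many steps, so there are no boundary terms and no tails to integrate.

The only empirical process tools we quote are symmetrization, the bound on the maximum of finitely many Rademacher sums, and the bounded difference inequality. The duality and the entropy bound are proved in full, and no lemma of \citet{wang2025} is assumed.

\textbf{Companion Results.} Their asymptotic normality theorem follows from the same nuisance lemma (Corollary~\ref{cor:normal}). For completeness we also prove their lower bound (Theorem~\ref{thm:lower}). Neither is used in the proof of the upper bound.

\subsection{Related Works}
\textbf{Offline Policy Learning.} Root-$n$ regret bounds were obtained by \citet{kitagawa2018} for known propensities, and by \citet{athey2021} and \citet{zhou2023} for cross-fitted doubly robust scores. The device of repeating sample points to turn a weighted distance into a Hamming distance comes from the latter line of work, and \citet{wang2025} use it too. Separating an oracle term, a centered error and a second-order bias is standard in double machine learning, as is the conditional use of Markov's inequality \citep{chernozhukov2018}; see \citet{foster2023} for learning with orthogonal losses.

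Related analyses exist for other models. \citet{kim2026} invoke Dudley's bound for the oracle scores and, given the training folds, for the score errors, with unspecified constants. \citet{huang2026} use a union bound in place of chaining and lose a logarithmic factor. For a fixed law and a fixed class, \citet{luedtke2017} show that the regret is even $o_P(n^{-1/2})$, taking the Donsker property and a uniformly negligible remainder as hypotheses.

\textbf{Distributional Robustness.} KL duality is classical; see, e.g., \citet{hu2013}. Debiased scores with covariate-dependent dual variables, and their second-order bias, appear in \citet{jin2022}. \citet{kallus2022} study policy learning under joint shifts, and \citet{mandal2026} under covariate shifts. We know of no proof of the concept drift bound other than the original one.

\textbf{Maximal Inequalities.} Lemma~\ref{lem:max} is a one-sided version, with an explicit constant, of the maximal inequality of \citet{pollard1989}; see also \citet[Theorem~2.14.1]{vdvw1996}. Its proof is a form of the chaining method of \citet{dudley1967}. We claim no novelty for these tools. Our contribution is the short route from them to the full theorem.

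\section{Preliminaries}
We work in the setting of \citet{wang2025}. There are $M$ actions, a covariate $X\in\X$, and potential rewards $Y(1),\dots,Y(M)$. The data are $n$ independent copies $Z_i$ of $Z=(X,A,Y)$, where $Y=Y(A)$. The propensity score is $\pi_0(a\mid x)=\PP(A=a\mid X=x)$. A policy is a map $\pi:\X\to[M]$, and we identify an action with the corresponding constant policy.

\begin{assumption}\label{as:data}
Given $X$, the action $A$ is independent of $(Y(1),\dots,Y(M))$. There are constants $\ve,\bar y>0$ with $\pi_0(a\mid x)\ge\ve$ and $0\le Y(a)\le\bar y$ for all $a$ and $x$.
\end{assumption}

\subsection{The Robust Policy Value}
Let $P_x$ be the law of $(Y(1),\dots,Y(M))$ given $X=x$, and fix $\delta>0$. The robust value of a policy and its regret relative to a class $\Pi$ are
\[
\Vd(\pi)=\int\inf_{Q:\,\KL(Q\|P_x)\le\delta}\EE_Q\big[Y(\pi(x))\big]\,\PP(X\in dx),
\qquad
\Regret(\pi)=\sup_{\pi'\in\Pi}\Vd(\pi')-\Vd(\pi).
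\]

\subsection{Duality}
For $\theta=(\alpha,\eta)\in(0,\infty)\times\mathbb R$, put
\[
\ell(y;\theta)=\alpha\exp\Big(-\frac{y+\eta}{\alpha}-1\Big)+\eta+\alpha\delta,
\qquad
\mu_{a,x}(\theta)=\EE\big[\ell(Y(a);\theta)\mid X=x\big].
\]

\begin{assumption}\label{as:dual}
There are constants $\underline\alpha,\bar\alpha,\bar\eta$ such that each $\mu_{a,x}$ has a minimizer $\theta_a^*(x)$ in $[\underline\alpha,\bar\alpha]\times[-\bar\eta,\bar\eta]$, where $\underline\alpha>0$.
\end{assumption}

For a policy $\pi$, define
\[
\theta_\pi^*(x)=\theta^*_{\pi(x)}(x),\qquad
G_\pi(x,y)=\ell(y;\theta^*_\pi(x)),\qquad
g_\pi(x)=\mu_{\pi(x),x}(\theta^*_\pi(x)).
\]
Since rewards are nonnegative,
\begin{equation}\label{eq:B}
|G_\pi|,\ |g_\pi|\ \le\ B:=\bar\alpha\exp(\bar\eta/\underline\alpha-1)+\bar\eta+\bar\alpha\delta .
\end{equation}
Let $\Theta=[\underline\alpha/2,2\bar\alpha]\times[-\bar\eta-1,\bar\eta+1]$. The next lemma is proved in Appendix~\ref{app:dual}.

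\begin{lemma}[Duality and smoothness]\label{lem:dual}
Under Assumptions~\ref{as:data} and~\ref{as:dual}, $\Vd(\pi)=-\EE[g_\pi(X)]$ for every policy $\pi$. Moreover, there is a constant $L$ such that, for all $a$, $x$, $y\in[0,\bar y]$ and $\theta\in\Theta$,
\begin{equation}\label{eq:smooth}
|\ell(y;\theta)-G_a(x,y)|\le L|\theta-\theta_a^*(x)|,
\qquad
|\mu_{a,x}(\theta)-g_a(x)|\le L|\theta-\theta_a^*(x)|^2 .
\end{equation}
\end{lemma}

\section{Policy Value Estimation}
\subsection{The Cross-fitted Scores}
Fix a policy $\pi$ and an integer $K\ge3$. Split $[n]$, independently of the data, into folds $I_1,\dots,I_K$ of size $n/K$, indexed modulo $K$. Fold $I_{k+1}$ is used to fit $\hat\pi_0^{(k)}$ and $\hat\theta_\pi^{(k)}$. Set
\[
\hat G_\pi^{(k)}(x,y)=\ell\big(y;\hat\theta_\pi^{(k)}(x)\big),
\qquad
\bar g_\pi^{(k)}(x)=\mu_{\pi(x),x}\big(\hat\theta_\pi^{(k)}(x)\big).
\]
Fold $I_{k+2}$ is used to fit an estimate $\hat g_\pi^{(k)}$ of $\bar g_\pi^{(k)}$. The oracle and fitted scores are
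\begin{align*}
\Gamma_\pi(Z)&=g_\pi(X)+\frac{\one\{A=\pi(X)\}}{\pi_0(A\mid X)}\big(G_\pi(X,Y)-g_\pi(X)\big),\\
\hat\Gamma_\pi^{(k)}(Z)&=\hat g^{(k)}_\pi(X)+\frac{\one\{A=\pi(X)\}}{\hat\pi^{(k)}_0(A\mid X)}\big(\hat G^{(k)}_\pi(X,Y)-\hat g^{(k)}_\pi(X)\big).
\end{align*}
Write $P_Ih=|I|^{-1}\sum_{i\in I}h(Z_i)$. The mean $Ph$, the conditional mean $P(h\mid X)$ and the norms $\|h\|_p$ refer to a fresh draw of $Z$, with everything computed from the data held fixed. Unconfoundedness and Lemma~\ref{lem:dual} give $\Vd(\pi)=-P\Gamma_\pi$. The estimator of \citet[Algorithm~1]{wang2025} is
\[
\hVd(\pi)=-\frac1K\sum_{k=1}^KP_{I_k}\hat\Gamma_\pi^{(k)} .
\]

\subsection{Theoretical Guarantees}
\begin{assumption}[Nuisance estimates]\label{as:rate}
For each fixed $\pi$ and $k$, there are $\gamma_1,\gamma_2\ge0$ with $\gamma_1+\gamma_2\ge1/2$ such that the errors
\[
e_0=\big|(\hat\pi_0^{(k)}-\pi_0)(\pi(X)\mid X)\big|,\qquad
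e_g=\big|(\hat g_\pi^{(k)}-\bar g_\pi^{(k)})(X)\big|,\qquad
e_\theta=\big|(\hat\theta_\pi^{(k)}-\theta_\pi^*)(X)\big|
\]
satisfy
\[
\|e_0\|_2=o_P(n^{-\gamma_1}),\quad \|e_g\|_2=o_P(n^{-\gamma_2}),\quad
\|e_\theta\|_2=o_P(n^{-1/4}),\quad \|e_\theta\|_\infty=o_P(1).
\]
For some constant $c>0$, the fitted propensities are at least $c$ with probability tending to one.
\end{assumption}

\begin{remark}[Comparison of hypotheses]\label{rem:hyp}
Assumptions~\ref{as:data}, \ref{as:dual} and~\ref{as:rate} correspond to Assumptions~2.1, 3.3 and~3.4 of \citet{wang2025}. Their $L_2$ norms are conditional on $A=\pi(X)$, and are equivalent to ours by overlap. They do not list the lower bound on $\hat\pi_0^{(k)}$ as a hypothesis, but they use it with $c=\ve$ in their Appendices~D.2 and~D.3. The theorem is false if this convention is simply dropped (Appendix~\ref{app:example}). Their Assumption~2.4, that the atom at the bottom of each conditional reward law has mass below $e^{-\delta}$, serves to make the optimal $\alpha$ positive. We do not need it separately.
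\end{remark}

The following lemma is all we use about the accuracy of the nuisance estimates. It concerns one fixed policy, and it is proved in Appendix~\ref{app:score}.

\begin{lemma}[Score error]\label{lem:score}
Under Assumptions~\ref{as:data}, \ref{as:dual} and~\ref{as:rate}, the error $\Delta_\pi^{(k)}=\hat\Gamma_\pi^{(k)}-\Gamma_\pi$ satisfies
\[
\|\Delta_\pi^{(k)}\|_2=o_P(1),\qquad \big\|P(\Delta_\pi^{(k)}\mid X)\big\|_1=o_P(n^{-1/2}).
\]
\end{lemma}

Theorem~3.5 of \citet{wang2025} is a direct consequence (Appendix~\ref{app:normal}).

\begin{corollary}[Asymptotic normality]\label{cor:normal}
Under the same assumptions, $\sqrt n\,(\hVd(\pi)-\Vd(\pi))$ converges in distribution to $N(0,\mathrm{Var}(\Gamma_\pi(Z)))$ for every policy $\pi$.
\end{corollary}

\section{Policy Learning}
\subsection{The Learning Algorithm}
Algorithm~2 of \citet{wang2025} fits scores only for the $M$ constant policies. For a vector $f=(f_a)_{a\in[M]}$ of functions of $Z$, write
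\[
f[\pi](Z)=f_{\pi(X)}(Z),\qquad \osc f=\max_af_a-\min_af_a .
\]
Let $\Gamma$, $\hat\Gamma^{(k)}$ and $\Delta^{(k)}$ be the vectors with entries $\Gamma_a$, $\hat\Gamma_a^{(k)}$ and $\Delta_a^{(k)}$. Then $\Gamma[\pi]=\Gamma_\pi$, and the algorithm returns
\begin{equation}\label{eq:alg}
\hpi\in\operatorname*{arg\,min}_{\pi\in\Pi}\ \frac1K\sum_{k=1}^KP_{I_k}\hat\Gamma^{(k)}[\pi].
\end{equation}

\subsection{Regret Upper Bound}
\begin{definition}[Hamming entropy integral]
On a finite list of points of $\X$, with repetitions allowed, let $d_H(\pi,\pi')$ be the fraction of entries at which $\pi$ and $\pi'$ differ. An $s$-cover is a subset of $\Pi$ that has a member within distance $s$ of each $\pi\in\Pi$. Let $N_H(s,\Pi)$ be the supremum, over all lists, of the smallest size of an $s$-cover. Set $\kappa(\Pi)=\int_0^1\sqrt{\log N_H(s^2,\Pi)}\,ds$.
\end{definition}

\begin{theorem}[Regret upper bound]\label{thm:regret}
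Let Assumptions~\ref{as:data} and~\ref{as:dual} hold, and let Assumption~\ref{as:rate} hold for the constant policies. Put $C_0=6B/\ve$, with $B$ as in~\eqref{eq:B}. For each $\beta\in(0,1)$ there is an $N$, independent of $\Pi$, such that for all $n\ge N$, with probability at least $1-\beta$,
\[
\Regret(\hpi)\le\frac{C_0}{\sqrt n}\Big(1+5\kappa(\Pi)+\sqrt{\log(1/\beta)}\Big).
\]
\end{theorem}

The constant $C_0$ is that of \citet[Theorem~4.3]{wang2025}, so their theorem follows. The proof is in Appendix~\ref{app:regret}. It fixes a comparison policy $\pi^\circ\in\Pi$ and bounds the regret in terms of the single functional
\[
S_I(f)=\sup_{\pi\in\Pi}\,(P-P_I)\big(f[\pi]-f[\pi^\circ]\big)\ \ge0 .
\]
The next lemma, proved in Appendix~\ref{app:max}, is then applied to $f=\Gamma$ and to $f=\Delta^{(k)}$.

\begin{lemma}[Maximal inequality]\label{lem:max}
If $\kappa(\Pi)<\infty$, then for any fixed nonempty $I\subseteq[n]$ and any fixed square-integrable $f=(f_a)_{a\in[M]}$,
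\[
\EE S_I(f)\le\frac{12\,\kappa(\Pi)\,\|\osc f\|_2}{\sqrt{|I|}} .
\]
\end{lemma}

\subsection{Regret Lower Bound}
The Natarajan dimension of $\Pi$ is the largest $d$ for which there are points $x_1,\dots,x_d$ and actions $a_j^+\ne a_j^-$ such that $\Pi$ realizes all $2^d$ choices of $\pi(x_j)\in\{a_j^+,a_j^-\}$. The following is Theorem~4.6 of \citet{wang2025}, and we prove it in Appendix~\ref{app:lower}. Note that overlap forces $\ve\le1/M$.

\begin{theorem}[Regret lower bound]\label{thm:lower}
Let $\Pi$ have Natarajan dimension $d$, and suppose $\delta\le0.2$, $\ve\le1/M$, $d\ge4/(9\ve)$ and $n\ge d^2$. For every learning rule $\hat\pi$ there is a law with rewards in $\{0,1\}$ under which
\[
\EE\,\Regret(\hat\pi)\ge\frac1{120}\sqrt{\frac d{n\ve}} .
\]
This law satisfies Assumptions~\ref{as:data} and~\ref{as:dual} and the atom condition of Remark~\ref{rem:hyp}, and it admits estimates satisfying Assumption~\ref{as:rate}.
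\end{theorem}

\section{Discussion}
Since $N$ does not depend on $\Pi$, Theorem~\ref{thm:regret} also covers policy classes that grow with $n$, with no stronger condition on the nuisance rates. The KL ball enters its proof only through~\eqref{eq:B} and Lemma~\ref{lem:dual}. The same proof therefore applies to any conditional uncertainty set with a bounded dual loss satisfying the conclusions of that lemma.

\appendix

\section{Notation and Standard Facts}
We write $[m]=\{1,\dots,m\}$, use $|\cdot|$ for the Euclidean norm, and abbreviate $\kappa=\kappa(\Pi)$. As usual, suprema over $\Pi$ and the chosen optimizers are taken to be measurable. Let $\xi_i$ be independent uniform signs, independent of the data. We use three textbook facts.
\begin{enumerate}
\item[(F1)] For a class $\mathcal H$ with an integrable envelope,
$\EE\sup_{h\in\mathcal H}(P-P_I)h\le\frac2{|I|}\EE\sup_{h\in\mathcal H}\sum_{i\in I}\xi_ih(Z_i)$
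\citep[Lemma~26.2]{ssbd2014}.
\item[(F2)] If $v_1,\dots,v_m$ are vectors of length at most $r$, then
$\EE\max_j\langle\xi,v_j\rangle\le r\sqrt{2\log m}$
\citep[Section~2.5]{blm2013}.
\item[(F3)] If $S$ is a function of $n$ independent variables, and changing one of them changes $S$ by at most $b$, then
$\PP(S>\EE S+t)\le\exp(-2t^2/(nb^2))$ for $t>0$
\citep[Theorem~6.2]{blm2013}.
\end{enumerate}

\section{Deferred Proof of the Main Result}\label{app:regret}
We prove Theorem~\ref{thm:regret}, and may assume $\kappa<\infty$. Choose a nonrandom $\pi^\circ\in\Pi$ with $\Regret(\pi^\circ)\le C_0/(2\sqrt n)$. By Lemma~\ref{lem:score},
\begin{equation}\label{eq:two}
\rho_k:=\sum_{a}\|\Delta_a^{(k)}\|_2=o_P(1),
\qquad
b_k:=\sum_a\big\|P(\Delta_a^{(k)}\mid X)\big\|_1=o_P(n^{-1/2}).
\end{equation}
Neither quantity involves $\Pi$.

\paragraph{Regret decomposition.}
Suppose every $\rho_k$ is finite, and write $Df=f[\hpi]-f[\pi^\circ]$. By~\eqref{eq:alg}, $K^{-1}\sum_kP_{I_k}D\hat\Gamma^{(k)}\le0$. Subtracting this quantity from $\Vd(\pi^\circ)-\Vd(\hpi)=PD\Gamma$ gives
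\begin{align}
\Vd(\pi^\circ)-\Vd(\hpi)
&\le(P-P_{[n]})D\Gamma+\frac1K\sum_{k=1}^K\Big\{(P-P_{I_k})D\Delta^{(k)}-PD\Delta^{(k)}\Big\}\notag\\
&\le S_{[n]}(\Gamma)+\frac1K\sum_{k=1}^K\big\{S_{I_k}(\Delta^{(k)})+b_k\big\}.\label{eq:decomp}
\end{align}
Here $|PD\Delta^{(k)}|\le b_k$ because, given $X$, the function $D\Delta^{(k)}$ is either zero or the difference of two distinct entries of $\Delta^{(k)}$.

\paragraph{The oracle term.}
By~\eqref{eq:B}, $|\Gamma_a|\le B$ when $a\ne A$, and $|\Gamma_a|\le(2/\ve-1)B$ when $a=A$. Hence $\osc\Gamma\le2B/\ve=C_0/3$, and Lemma~\ref{lem:max} gives $\EE S_{[n]}(\Gamma)\le4C_0\kappa/\sqrt n$. Changing one observation changes $S_{[n]}(\Gamma)$ by at most $2C_0/(3n)$. By (F3),
\[
\PP\Big(S_{[n]}(\Gamma)>\frac{C_0}{\sqrt n}\big(4\kappa+\sqrt{\log(1/\beta)}\big)\Big)\le\beta^{9/2}.
\]

\paragraph{The nuisance term.}
The function $\Delta^{(k)}$ is independent of the data in $I_k$. Condition on it. If $\rho_k<\infty$, Lemma~\ref{lem:max} bounds the conditional mean of $S_{I_k}(\Delta^{(k)})\ge0$ by $12\kappa\rho_k\sqrt{K/n}$. Markov's inequality then gives
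\[
\PP\Big(\rho_k=\infty\ \text{ or }\ S_{I_k}(\Delta^{(k)})>\frac{C_0\kappa}{\sqrt n}\Big)
\le\EE\min\Big\{1,\frac{12\sqrt K\rho_k}{C_0}\Big\}.
\]
This also holds when $\kappa=0$, since the conditional mean is then zero.

\paragraph{Conclusion.}
By~\eqref{eq:decomp} and the choice of $\pi^\circ$, the bound of the theorem fails with probability at most
\[
\beta^{9/2}+\sum_{k=1}^K\bigg[\EE\min\Big\{1,\frac{12\sqrt K\rho_k}{C_0}\Big\}+\PP\Big(b_k>\frac{C_0}{2\sqrt n}\Big)\bigg].
\]
The sum does not depend on $\Pi$, and it tends to zero by~\eqref{eq:two} and bounded convergence. Choose $N$ so that it is at most $\beta-\beta^{9/2}$ for all $n\ge N$. \qed

\section{Proofs of the Technical Lemmas}
\subsection{Proof of Lemma~\ref{lem:dual}}\label{app:dual}
On the compact set $[0,\bar y]\times\Theta$, the gradient and Hessian of $\ell$ in $\theta$ are bounded in norm by some $L$. We may therefore differentiate $\mu_{a,x}$ under the expectation. Its gradient vanishes at the interior minimizer $\theta_a^*(x)$, so Taylor's theorem gives~\eqref{eq:smooth}.

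Write $(\alpha,\eta)=\theta_a^*(x)$ and $W=\exp(-(Y(a)+\eta)/\alpha-1)$. At this point $\nabla_\theta\ell=(\delta-W\log W,\,1-W)$, so under $P_x$ we have $\EE W=1$ and $\EE[W\log W]=\delta$. Thus $dQ^*=W\,dP_x$ defines a law with $\KL(Q^*\|P_x)=\delta$, and $g_a(x)=\alpha+\eta+\alpha\delta$. For any $Q$ with $\KL(Q\|P_x)\le\delta$,
\[
0\le\KL(Q\|Q^*)=\KL(Q\|P_x)-\EE_Q\log W\le\frac{\EE_Q[Y(a)]+g_a(x)}{\alpha},
\]
with equality throughout at $Q=Q^*$. The infimum of $\EE_Q[Y(a)]$ is therefore $-g_a(x)$. Take $a=\pi(x)$ and integrate over $x$. \qed

\subsection{Proof of Lemma~\ref{lem:score}}\label{app:score}
Drop the indices $\pi$ and $k$. Let $w=\one\{A=\pi(X)\}/\pi_0(A\mid X)$, and define $\hat w$ in the same way from $\hat\pi_0$. Expanding the scores, and using unconfoundedness for the second line, we get
\begin{align*}
\Delta&=\hat w\,(\hat G-G)+(1-\hat w)(\hat g-g)+(\hat w-w)(G-g),\\
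P(\Delta\mid X)&=(\bar g-g)+\Big(1-\frac{\pi_0(\pi(X)\mid X)}{\hat\pi_0(\pi(X)\mid X)}\Big)(\hat g-\bar g).
\end{align*}
With probability tending to one, $\hat\pi_0\ge c$ and $\hat\theta(X)\in\Theta$ almost surely. On this event $0\le\hat w\le1/c$ and $|\hat w-w|\le e_0/(c\ve)$. By~\eqref{eq:smooth}, we also have $|\hat G-G|\le Le_\theta$, hence $|\hat g-g|\le e_g+Le_\theta$, and $|\bar g-g|\le Le_\theta^2$. Since $|G-g|\le2B$, there is a constant $C$ such that
\[
|\Delta|\le C(e_\theta+e_g+e_0),\qquad |P(\Delta\mid X)|\le C(e_\theta^2+e_0e_g).
\]
Take the $L_2$ norm of the first bound and the $L_1$ norm of the second. Both claims follow from $\|e_0e_g\|_1\le\|e_0\|_2\|e_g\|_2$ and Assumption~\ref{as:rate}. \qed

\subsection{Proof of Lemma~\ref{lem:max}}\label{app:max}
Condition on the data, and let $U(\pi)=\sum_{i\in I}\xi_i\,(f[\pi]-f[\pi^\circ])(Z_i)$. Fix $t>0$. Form the list in which each $X_i$, $i\in I$, is repeated $n_i=1+\lfloor t\,(\osc f)(Z_i)^2\rfloor$ times, and put $r^2=\sum_in_i/t$. With $d_H$ taken on this list,
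\begin{equation}\label{eq:dist}
\sum_{i\in I}\big(f[\pi]-f[\pi']\big)(Z_i)^2\le\frac1t\sum_{i\in I}n_i\one\{\pi(X_i)\ne\pi'(X_i)\}=r^2d_H(\pi,\pi').
\end{equation}
Let $\Pi_j$ be a smallest $4^{-j}$-cover, and set $u_j=\EE_\xi\max_{\pi\in\Pi_j}U(\pi)$. Then $u_0=0$, since $\Pi_0$ is a single policy. Once $4^{-j}<1/\sum_in_i$, every policy in $\Pi$ agrees on the whole list with a member of $\Pi_j$, so $u_j=\EE_\xi\sup_{\pi\in\Pi}U(\pi)$.

For $j\ge1$, assign to each $\pi\in\Pi_j$ one $\pi'\in\Pi_{j-1}$ with $d_H(\pi,\pi')\le4^{1-j}$. By~\eqref{eq:dist} and (F2),
\[
u_j-u_{j-1}\le\EE_\xi\max_{\pi\in\Pi_j}\{U(\pi)-U(\pi')\}\le2^{1-j}r\sqrt{2\log N_H(4^{-j},\Pi)} .
\]
Since $N_H$ is nonincreasing, the right side is at most $4\sqrt2\,r\int_{2^{-j-1}}^{2^{-j}}\sqrt{\log N_H(s^2,\Pi)}\,ds$. Summing over $j$ gives $\EE_\xi\sup_\pi U(\pi)\le4\sqrt2\,r\kappa$. Now let $t\to\infty$, so that $r^2\to\sum_{i\in I}(\osc f)(Z_i)^2$. By (F1) and Jensen's inequality,
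\[
\EE S_I(f)\le\frac{8\sqrt2\,\kappa}{|I|}\,\EE\Big[\Big(\sum_{i\in I}(\osc f)(Z_i)^2\Big)^{1/2}\Big]\le\frac{12\,\kappa\,\|\osc f\|_2}{\sqrt{|I|}} .
\]
This proves the lemma, and completes the proof of Theorem~\ref{thm:regret}. \qed

\section{Proofs of the Companion Results}
\subsection{Proof of Corollary~\ref{cor:normal}}\label{app:normal}
We have $\hVd(\pi)-\Vd(\pi)=(P-P_{[n]})\Gamma_\pi-K^{-1}\sum_kP_{I_k}\Delta_\pi^{(k)}$. Given the function $\Delta_\pi^{(k)}$, the mean of $\sqrt n\,|P_{I_k}\Delta_\pi^{(k)}|$ is at most $\sqrt n\,|P\Delta_\pi^{(k)}|+\sqrt K\|\Delta_\pi^{(k)}\|_2$. This is $o_P(1)$ by Lemma~\ref{lem:score}, so Markov's inequality gives $P_{I_k}\Delta_\pi^{(k)}=o_P(n^{-1/2})$. The central limit theorem for the bounded variable $\Gamma_\pi(Z)$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Like \citet{wang2025}, we use Assouad's method with Bernoulli rewards. A chord bound replaces their computation of a derivative.

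The robust mean of a $\Bern(q)$ reward is $\psi(q)=\min\{p:\KL(\Bern(p)\|\Bern(q))\le\delta\}$. It is convex because the KL divergence is jointly convex. Also $\psi(0)=0$, and $\psi(1/2)\ge1/2-\sqrt{\delta/2}>1/6$ by Pinsker's inequality. Put $h=\frac1{10}\sqrt{d/(n\ve)}\le0.15$. Comparing with the chord over $[0,1/2]$ shows that
\begin{equation}\label{eq:gap}
\psi(\tfrac12+h)-\psi(\tfrac12)\ \ge\ \psi(\tfrac12)-\psi(\tfrac12-h)\ \ge\ h/3 .
\end{equation}

For $\sigma\in\{\pm1\}^d$, let $X$ be uniform on $x_1,\dots,x_d$. At $x_j$, action $a_j^+$ has propensity $\ve$ and reward $\Bern(1/2+\sigma_jh)$. The other actions share the remaining propensity equally and have reward $\Bern(1/2)$. The action and the rewards are independent given $X$.

Assumption~\ref{as:data} is clear. The atom condition holds because each reward law has mass at most $0.65<e^{-0.2}$ at zero. For each of the three reward laws, consider the tilt with density proportional to $e^{-y/\alpha}$. As $\alpha$ decreases from $\infty$ to $0$, its KL divergence from that law moves continuously from $0$ to a limit above $\delta$. Hence some $(\alpha,\eta)$ solves the two stationarity equations of Appendix~\ref{app:dual}. This point minimizes the convex function $\mu_{a,x}$, which gives Assumption~\ref{as:dual}. The true nuisance functions satisfy Assumption~\ref{as:rate}.

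Set $\hat\sigma_j=1$ if $\hat\pi(x_j)=a_j^+$, and $\hat\sigma_j=-1$ otherwise. The class $\Pi$ contains a policy that is optimal at every $x_j$, so~\eqref{eq:gap} gives
\[
\Regret(\hat\pi)\ge\frac h{3d}\sum_{j=1}^d\one\{\hat\sigma_j\ne\sigma_j\}.
\]
Consider two sign vectors that differ in one coordinate. Bounding the Bernoulli KL divergence by the $\chi^2$ divergence shows that their sample laws have KL divergence at most
\[
\frac{n\ve}{d}\cdot\frac{4h^2}{1/4-h^2}<\frac12 .
\]
By Pinsker's inequality their total variation distance is at most $1/2$. For uniformly random $\sigma$, each $\hat\sigma_j$ is therefore wrong with probability at least $1/4$. The expected regret, averaged over $\sigma$, is at least $h/12$, which is the claimed bound. \qed

\subsection{The Lower Bound on the Fitted Propensities}\label{app:example}
We show that the last sentence of Assumption~\ref{as:rate} cannot be deleted. Take $M=2$, $\delta=0.1$, $X$ uniform on $[0,1]$ and $\pi_0\equiv1/2$. Let $Y(2)\sim\Bern(1/2)$ be independent of $(X,A)$, let $Y(1)=Y(2)+1$, and let $\Pi$ consist of the two constant policies. Assumption~\ref{as:dual} and the atom condition hold as in Appendix~\ref{app:lower}. Let all nuisance estimates be exact, except that $\hat\pi_0(1\mid x)=1-\hat\pi_0(2\mid x)=n^{-2}$ for $x\le1/n$. The rate conditions hold with $\gamma_1=\gamma_2=1/4$.

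With probability tending to $1/(4e)$, exactly one observation has $X_i\le1/n$, and it has $A_i=1$ and $Y_i=1$. Since $\ell$ is strictly decreasing in $y$, its fitted score for action $1$ is positive and of order $n^2$. All other scores are bounded. For large $n$, the rule~\eqref{eq:alg} then selects action $2$, whose regret is $1$.

\end{document}
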